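# Irregular Gradient Reuse Can Trap Three-Operator Splitting at Saddle Points of Optimal Transport Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous three-operator splitting (ATOS) solves non-linear optimal transport problems with stale gradients, and its first-order guarantee holds for every bounded delay sequence. We determine the stepsizes at which one can also guarantee that only local minimizers attract the iterates. Consider $n\times n$ plans with uniform marginals, $L$-smooth losses, strictly complementary fixed points, and worst-case delays bounded by $\tau$, where $1\le\tau=o(n^{3/2})$. The critical stepsize is then $(\pi^2+o(1))/(Ln^3)$. Above it, we construct a concave quadratic loss and a periodic schedule under which the worst point of an edge of the polytope is locally attracting. The schedule uses no gradient more than twice, and the same point is unstable for every constant reuse length and every stepsize. At larger stepsizes, we obtain the same effect for Gromov–Wasserstein problems, starting with metric spaces of four and six points.

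## 1 INTRODUCTION

Many variants of optimal transport (OT) minimize a non-linear loss over the transportation polytope:

$$\min_{\gamma\in\mathcal T(p,q)}\ell(\gamma),\qquad \mathcal T(p,q):=\{\gamma\in\mathbb R_+^{m\times n}:\gamma1_n=p,\ \gamma^\top1_m=q\}.\tag{1}$$

The leading example is the Gromov–Wasserstein (GW) problem (Mémoli, 2011), whose loss is non-convex and expensive to differentiate. To save gradient evaluations, Lindbäck, Alvarez-Melis and Johansson (2026) proposed ATOS, which runs the splitting of Davis and Yin (2017) with old gradients. For non-convex losses they prove an averaged first-order guarantee. It depends on the delays only through their maximum, so it treats regular and irregular gradient updates alike.

A first-order guarantee does not distinguish minimizers from saddle points. For gradient descent, the distinction comes from the instability of strict saddles (Lee et al., 2019). One might expect delays to leave this instability intact. Indeed, along an eigenvector of a quadratic with curvature $-a<0$, delayed gradient descent reads $\xi_{k+1}=\xi_k+\rho a\,\xi_{k-\tau_k}$, and a positive solution grows whatever the delays are.

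We show that this expectation fails for ATOS, and we locate the stepsize at which it begins to fail. First, we construct saddle points that are unstable under every constant reuse length, but become attracting when two reuse lengths alternate. Delays of zero and one suffice. Second, we prove a converse for strictly complementary fixed points and arbitrary bounded delays. For uniform $n\times n$ marginals and $1\le\tau=o(n^{3/2})$, the two results meet at $\rho L=(\pi^2+o(1))/n^3$. Third, we realize the construction with the GW loss of two finite metric spaces.

**Notation.** Matrices carry the Frobenius inner product, and linear maps carry the operator norm. The spectral radius is $\operatorname{spr}$. We write $\bar{\mathcal T}$ for the affine set of real matrices with marginals $p,q$, and $Q$ for the orthogonal projector onto the matrices with zero marginals. Thus $Q$ is the map `corr` of Lindbäck et al. (2026). A loss is $L$-smooth if its gradient is $L$-Lipschitz.

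## 2 RELATED WORKS

**Non-convex splitting.** Yurtsever et al. (2021) proved an averaged first-order bound for three-operator splitting with a non-convex loss. Theorem 3 and Corollary 2 of Lindbäck et al. (2026) extend it to bounded delays. Neither paper identifies which stationary points attract the iterates.

**Saddle avoidance.** Liu and Yin (2019) prove saddle avoidance for forward–backward and Douglas–Rachford splitting under smoothness assumptions. Davis and Drusvyatskiy (2022) treat proximal methods on non-smooth problems with active manifolds. The closest result is that of Atenas (2025), for a damped Davis–Yin method in which one of the two proximal terms is smooth. Muşat and Boumal (2026) allow time-varying stepsizes in gradient descent and the proximal point method. These results do not cover stale gradients, and in ATOS both proximal terms are indicator functions.

**Switched and delayed systems.** Switching between unstable linear systems can produce a stable one (Liberzon, 2003). We use a known device for this, which is to steer the unstable direction of one system into its stable subspace, as in Leonov's work on the Brockett problem (Leonov, 2001). Our task is to achieve it when only the age of the gradient can change. The determinant argument for constant reuse resembles the odd-number limitation of delayed feedback (Ushio, 1996). Our converse handles delays by a small-gain estimate, following Kao and Lincoln (2004).

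**Principal angles.** Douglas–Rachford splitting on two subspaces acts by damped rotations through their principal angles (Bauschke et al., 2014). For OT, we bound these angles through the algebraic connectivity of the support graph (Fiedler, 1973).

## 3 THREE-OPERATOR SPLITTING

Given a stepsize $\rho>0$ and integer delays $0\le\tau_k\le k$, ATOS iterates

$$\begin{aligned}\gamma_{k+1}&=\operatorname{clip}_{[0,1]}(y_k),\\ y_{k+1}&=y_k-\gamma_{k+1}+\mathrm P_{\bar{\mathcal T}}\big(2\gamma_{k+1}-y_k-\rho\nabla\ell(\gamma_{k+1-\tau_k})\big).\end{aligned}\tag{2}$$

The gradient enters only through $Q\nabla\ell$. By a *fixed point* we mean a constant solution $y^\star$ of equation 2. Its *plan* $\gamma^\star=\operatorname{clip}_{[0,1]}(y^\star)$ is stationary for equation 1. All feasible plans in this paper have entries below one.

We call $y^\star$ *strictly complementary* if none of its entries is zero. It is *attracting* for a delay sequence if it is Lyapunov stable and $\gamma_k\to\gamma^\star$ for all $y_0$ near $y^\star$.

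**Definition 1.** *A* trap *is a strictly complementary, attracting fixed point whose plan is not a local minimizer of equation 1.*

### 3.1 Alternating between two reuse lengths

A *block of length $N$* computes a fresh gradient and uses it for $N$ iterations, with delays $0,1,\dots,N-1$. This is the operator $T^{(N-1)}$ of Lindbäck et al. (2026). A *constant schedule* repeats a single block length. The *alternating schedule* $(N,K;N',K')$ runs $K$ blocks of length $N$, then $K'$ blocks of length $N'$, and repeats. For $N=1$ and $N'=2$, every delay is zero or one.

## 4 TRAPS AND ESCAPE GUARANTEES

In this section $m=n\ge3$ and both marginals are uniform. Define $\theta_n\in(0,\pi/2)$ and $\sigma_n$ by

$$\sin\theta_n=\frac2{\sqrt n}\sin\frac\pi{2n},\qquad \sigma_n=\Big(\frac1{\sin^2\theta_n}+\frac n2\Big)^{-1/2}.\tag{3}$$

Both $\theta_n$ and $\sigma_n$ equal $\pi n^{-3/2}(1+O(n^{-2}))$. For $\theta\in(0,\pi/2)$ and $N\theta<\pi$, put

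$$\kappa_N(\theta)=\tan\theta\,\frac{1-\cos^{2N}\theta}{\cos^N\theta\,\sin N\theta},\qquad\text{so that}\quad\kappa_1(\theta)=\tan^2\theta.\tag{4}$$

For fixed $N$, we have $\kappa_N(\theta)\sim\theta^2$ as $\theta\to0$. All proofs are in the appendices.

**Large stepsizes.** Any two reuse lengths below $\pi/\theta_n$ can be combined into a trap.

**Theorem 1.** *Let $1\le N<N'<\pi/\theta_n$ and $\rho L>\kappa_N(\theta_n)$. There are a concave, $L$-smooth quadratic loss, a plan $\gamma^\star$, and integers $K,K'$ such that:*

1. *$\gamma^\star$ is the midpoint of an edge of the polytope, and the unique maximizer of the loss on that edge;*
2. *the schedule $(N,K;N',K')$ has a trap with plan $\gamma^\star$, and the local convergence is linear;*
3. *under every constant schedule and every stepsize, each strictly complementary fixed point with plan $\gamma^\star$ is unstable.*

*A trap persists for the same alternating schedule under small changes of the stepsize and of the coefficients of the loss.*

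For example, on $3\times3$ plans every $\rho L>1/2$ admits a trap with delays at most one.

The mechanism is as follows. Near the edge, the violation of the marginal constraints oscillates. We choose the loss so that short blocks amplify this oscillation and long blocks damp it. A change of block length converts a small part of the displacement along the edge into oscillation, and conversely. Once the oscillation has been amplified, the second conversion cancels the original displacement.

The negative curvature at a trap need not be small compared with $L$. This remains true under the stepsize condition that Lindbäck et al. (2026) impose in their convex analysis.

**Proposition 1.** *For all large $n$, Theorem 1 holds with $N=1$, $N'=\lfloor5/(4\theta_n)\rfloor$, $\rho L=\frac54\theta_n^2$, and a loss whose second derivative along the unit direction of the edge is $-L/20$. The maximum delay $\tau=N'-1$ then satisfies $\rho<2/(L(\tau+1)^2)$.*

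**Small stepsizes.** The converse needs neither a periodic schedule nor second derivatives.

**Theorem 2.** *Let $\ell$ be $L$-smooth and $\tau_k\le\tau$ for all $k$. If*

$$\rho L\le\frac{\sigma_n^2}{(1+2\sigma_n)(1+\tau\sigma_n)},$$

*then the plan of every strictly complementary, attracting fixed point is a local minimizer of equation 1.*

Let $\varrho(n,\tau)$ be the infimum of $\rho L$ over all stepsizes, $L$-smooth losses and delay sequences bounded by $\tau$ that have a trap. Theorem 2, together with Theorem 1 for $(N,N')=(1,2)$, gives the following.

**Corollary 1.** *For $n\ge3$ and $\tau\ge1$,*

$$\frac{\sigma_n^2}{(1+2\sigma_n)(1+\tau\sigma_n)}\le\varrho(n,\tau)\le\tan^2\theta_n.$$

*In particular, $n^3\varrho(n,\tau)\to\pi^2$ whenever $1\le\tau=o(n^{3/2})$.*

## 5 A GROMOV–WASSERSTEIN INSTANCE

For distance matrices $D_X,D_Y$, the quadratic GW loss is

$$\ell(\gamma)=\sum_{i,j,i',j'}\big(D_X(i,i')-D_Y(j,j')\big)^2\gamma_{ij}\gamma_{i'j'}.$$

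**The spaces.** Let $X$ have $m\ge4$ points, with coordinate vectors $\delta_1,\dots,\delta_m$. Set $a_\pm=(\delta_1\pm\delta_2)/\sqrt2$ and $a'=(\delta_3-\delta_4)/\sqrt2$. Let $Y$ consist of $m-1$ pairs of points, labelled $2,\dots,m$. Let $v_j$ equal $(1,-1)/\sqrt2$ on pair $j$ and zero elsewhere, and set $v'=(v_3+v_4)/\sqrt2$. For small $\varepsilon,\beta,\eta>0$, define

$$\begin{aligned}G_X&=I+(1-\varepsilon)(\delta_1\delta_2^\top+\delta_2\delta_1^\top)+\tfrac\varepsilon2(a_-a'^\top+a'a_-^\top),& D_X&=11^\top-G_X,\\ G_Y&=2\sum\nolimits_jv_jv_j^\top+\beta(v_2v'^\top+v'v_2^\top)+\eta I,& D_Y&=(1+\eta)11^\top-G_Y.\end{aligned}\tag{5}$$

**The plan.** Let $\gamma^\star$ put mass $1/(2m)$ on the four entries joining rows 1 and 2 to pair 2, and on the two entries joining row $j$ to pair $j$ for each $j\ge3$. Take its marginals as $p$ and $q$. This plan lies halfway between the two ways of matching rows 1 and 2 with pair 2.

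**Theorem 3.** *For every $m\ge4$, there are $\varepsilon,\beta,\eta,\rho,K,K'$ such that $D_X,D_Y$ are metrics and the GW loss satisfies conclusions 1–3 of Theorem 1 for the schedule $(1,K;2,K')$. Moreover, $\rho L<2/(m-2)$, where $L$ here is the Lipschitz constant of $Q\nabla\ell$.*

## 6 CONCLUDING REMARKS

In the range of delays covered by Corollary 1, the non-convex guarantee for ATOS can be supplemented by the absence of traps up to the stepsize $(\pi^2+o(1))/(Ln^3)$, and no further. Beyond that stepsize, a guarantee for all $L$-smooth losses must use more about the schedule than its maximum delay.

Our examples concern local attraction under designed periodic schedules. We do not bound the period or the size of the basin, and the GW instances do not reach the $n^{-3}$ threshold. Random delays, and fixed points without strict complementarity, remain open.

## A LOCAL FORM OF THE ALGORITHM

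Let $\gamma^\star$ be a feasible plan with support $E$, and let $P$ be the projector that sets the entries outside $E$ to zero. By equation 2, the strictly complementary fixed points with plan $\gamma^\star$ are exactly

$$y^\star=\gamma^\star-\rho C,\qquad C=0\text{ on }E,\quad C>0\text{ off }E,\quad QC=Q\nabla\ell(\gamma^\star).\tag{6}$$

Near such a point, clipping coincides with $P$. Hence, while the iterates stay nearby, $z_k=y_k-y^\star$ satisfies

$$z_{k+1}=Mz_k-\rho Qu_k,\qquad u_k=\nabla\ell(\gamma^\star+Pz_{k-\tau_k})-\nabla\ell(\gamma^\star),\tag{7}$$

where $M=QP+(I-Q)(I-P)$.

**Principal planes.** We use the standard decomposition for two orthogonal projectors (Halmos, 1969). The space is the orthogonal sum of

$$\mathcal V=\operatorname{ran}P\cap\operatorname{ran}Q,\quad \mathcal V_0=\ker P\cap\ker Q,\quad\operatorname{ran}P\cap\ker Q,\quad\ker P\cap\operatorname{ran}Q,$$

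and of planes invariant under both projectors. Each plane has an orthonormal basis $\mathbf x,\mathbf w$ and an angle $\theta\in(0,\pi/2)$. On it, $P$ projects onto $\mathbf x$, and $Q$ projects onto $\mathbf g=\mathbf x\cos\theta+\mathbf w\sin\theta$. Every unit eigenvector $\mathbf x$ of $P(I-Q)P$ with eigenvalue $\sin^2\theta\in(0,1)$ generates such a plane.

The space $\mathcal V$ is the tangent space of the face with support $E$. The map $M$ is the identity on $\mathcal V\oplus\mathcal V_0$ and vanishes on the other two intersections. The $\mathcal V_0$-component of $z_k$ is constant and affects nothing else. On a plane, identify $x\mathbf x+w\mathbf w$ with $\zeta=x+iw$. Then equation 7 reads

$$\zeta_{k+1}=\mu\zeta_k-\rho e^{i\theta}\langle\mathbf g,u_k\rangle,\qquad\mu=e^{i\theta}\cos\theta,\qquad1-\mu=-ie^{i\theta}\sin\theta.\tag{8}$$

In particular, $\|M\|<1$ on $(\mathcal V\oplus\mathcal V_0)^\perp$.

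**Quadratic losses.** Suppose that $Q\nabla\ell$ is affine with linear part $QH$, where $H$ is symmetric. A block of length $N$ then acts on $z$ by

$$J_N=M^N-\rho\Sigma_NQHP,\qquad\Sigma_N=\sum_{j<N}M^j,\qquad I-J_N=\Sigma_N(I-J_1).\tag{9}$$

If $\operatorname{spr}(J_{N'}^{K'}J_N^K)<1$ on $\mathcal V_0^\perp$, then $y^\star$ is attracting for the schedule $(N,K;N',K')$, with linear convergence. Indeed, all iterates of the linear recursion, including those inside a period, are bounded by a constant times $\|z_0\|$. So equation 7 remains valid when $z_0$ is small.

This condition is stable under perturbation. It implies that $I-J_1$ is invertible on $\mathcal V_0^\perp$, since a vector fixed by $J_1$ is fixed by every $J_N$. Nearby quadratic losses and stepsizes therefore have a nearby fixed point that satisfies the same condition.

**A three-dimensional block.** Take a unit vector $\mathbf t\in\mathcal V$ and a principal plane. Suppose that $PH\mathbf t$ and $PH\mathbf g$ lie in $\operatorname{span}(\mathbf t,\mathbf x)$, and that

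$$\rho\langle\mathbf t,H\mathbf t\rangle=-\alpha,\quad\rho\langle\mathbf g,H\mathbf x\rangle=-\kappa\cos\theta,\quad\rho\langle\mathbf t,H\mathbf x\rangle=b_1\beta,\quad\rho\langle\mathbf g,H\mathbf t\rangle=b_2\beta.\tag{10}$$

Here $\alpha,\kappa>0$ and $b_1b_2\ne0$ are fixed, and $\beta$ is a coupling parameter. The coordinates along $(\mathbf t,\mathbf x,\mathbf w)$ then evolve independently of the others. Writing $c=\cos\theta$ and $s=\sin\theta$, a block of length $N$ acts on them by the matrix $A_N$ given by

$$A_1=\begin{pmatrix}1+\alpha&-b_1\beta&0\\-b_2\beta c&(1+\kappa)c^2&-sc\\-b_2\beta s&(1+\kappa)sc&c^2\end{pmatrix},\qquad I-A_N=\Sigma_N(I-A_1).\tag{11}$$

In these coordinates, $\Sigma_N$ multiplies $\mathbf t$ by $N$ and multiplies $\zeta$ by $(1-\mu^N)/(1-\mu)\neq0$.

For $\beta=0$, we have $A_N=(1+N\alpha)\oplus B_N$. By equation 8, the real-linear map $B_N$ is $\zeta\mapsto\mu^N\zeta+i\kappa\cot\theta\,(1-\mu^N)\operatorname{Re}\zeta$. Therefore

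$$\operatorname{tr}B_N=2\operatorname{Re}\mu^N+\kappa\cot\theta\operatorname{Im}\mu^N,\qquad\det B_N=|\mu|^{2N}+\kappa\cot\theta\operatorname{Im}\mu^N.\tag{12}$$

## B TRAPS AND ESCAPE GUARANTEES

### B.1 Large stepsizes

We need three facts about the matrices in equation 11. The first concerns constant schedules.

**Lemma 1.** *For every $N\ge1$ and every $\beta$, the matrix $A_N$ has a real eigenvalue greater than one.*

*Proof.* Expansion along the first row gives $\det(I-A_1)=-\alpha s^2$. Since $\det\Sigma_N>0$, also $\det(I-A_N)<0$. The polynomial $\det(\lambda I-A_N)$ is positive for large $\lambda$, so it has a root in $(1,\infty)$. □

The second shows that different block lengths lose control of the oscillation at different values of $\kappa$.

**Lemma 2.** *On $1\le N<\pi/\theta$, the number $\kappa_N(\theta)$ is strictly increasing in $N$. If $0\le\kappa<\kappa_N(\theta)$, then $\operatorname{spr}B_N<1$. If $\kappa>\kappa_N(\theta)$ is close enough to $\kappa_N(\theta)$, then $B_N$ has non-real eigenvalues of modulus greater than one.*

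*Proof.* With $\psi=-\log\cos\theta$, we have $\kappa_N=2\tan\theta\,\sinh(N\psi)/\sin(N\theta)$. This increases because $\sinh x/x$ increases and $\sin x/x$ decreases on $(0,\pi)$.

Since $\operatorname{Im}\mu^N>0$, equation 12 shows that $\det B_N$ is positive, increases with $\kappa$, and equals one at $\kappa_N$. The characteristic polynomial of $B_N$ takes the values

$$|1-\mu^N|^2>0\ \text{ at }1,\qquad|1+\mu^N|^2+2\kappa\cot\theta\operatorname{Im}\mu^N>0\ \text{ at }-1.$$

Thus $|\operatorname{tr}B_N|<1+\det B_N$. If $\det B_N<1$, this places both roots in the open unit disc. If $\det B_N=1$, it makes them non-real. They stay non-real for slightly larger $\kappa$, with modulus $\sqrt{\det B_N}>1$. □

The third is the switching argument.

**Lemma 3.** *Let $N<N'<\pi/\theta$. Suppose that*

*(i) $B_N$ has non-real eigenvalues of modulus greater than $1+N\alpha$;*

*(ii) $(1+N'\alpha)\operatorname{spr}B_{N'}<1$.*

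*Then for every $\beta_0>0$ there are $\beta\in(0,\beta_0)$ and $K\geq1$ such that $\operatorname{spr}(A_{N'}^{K'}A_N^K)\to0$ as $K'\to\infty$.*

*Proof.* Write $W=A_N$ and $U=A_{N'}$. After decreasing $\beta_0$, the following holds on $[0,\beta_0]$. The matrix $U$ has a simple real eigenvalue $\lambda>1$, and its other eigenvalues have modulus below $1/\lambda$. The matrix $W$ has non-real eigenvalues $\nu,\bar\nu$ and a real eigenvalue $\lambda'\in(1,|\nu|)$.

Let $R=rl^\top$ be the spectral projector of $U$ for $\lambda$, with $r,l$ real. The function

$$\varphi_K(\beta)=l^\top W^Kr=\operatorname{tr}(RW^K)$$

is continuous, and $\varphi_K(0)=(1+N\alpha)^K>0$. We will find $K$ with $\varphi_K(\beta_0)<0$.

At $\beta=\beta_0$, we claim that $r$ is not a right eigenvector of $W$, and $l$ is not a left eigenvector of $W$. By equation 11,

$$\Gamma:=(I-U)(I-W)^{-1}=\Sigma_{N'}\Sigma_N^{-1}.$$

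On the principal plane, $\Gamma$ is multiplication by a non-real number, because

$$\operatorname{Im}\Big(\sum_{j<N'}\mu^j\sum_{k<N}\bar\mu^k\Big)=\sum_{0\le k<N\le j<N'}c^{j+k}\sin((j-k)\theta)>0.$$

So the only real left or right eigendirection of $\Gamma$ is $\mathbf t$. A common real eigenvector of $U$ and $W$, on either side, is an eigenvector of $\Gamma$ and hence a multiple of $\mathbf t$. But $\mathbf t$ is not a right eigenvector of $W$, since $W\mathbf t$ has the plane component $-b_2\beta_0\Sigma_N\mathbf g\ne0$. It is not a left eigenvector either, since $\langle\mathbf t,W\mathbf x\rangle=-Nb_1\beta_0\ne0$. This proves the claim.

Let $r_\nu l_\nu^\top$ be the spectral projector of $W$ for $\nu$. Then

$$\varphi_K(\beta_0)=d_0\lambda'^K+2\operatorname{Re}(d_1\nu^K),\qquad d_1=(l^\top r_\nu)(l_\nu^\top r).$$

If $l_\nu^\top r=0$, the real vector $r$ has no component for $\nu$ or $\bar\nu$, and so is an eigenvector of $W$. The same reasoning applies to $l$. The claim therefore gives $d_1\ne0$.

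The bounded sequence $\operatorname{Re}(d_1\nu^K)/|\nu|^K$ has Cesàro mean zero and mean square $|d_1|^2/2$, so its lower limit is negative. As $\lambda'<|\nu|$, some $K$ has $\varphi_K(\beta_0)<0$.

By the intermediate value theorem, $\varphi_K(\beta)=0$ for some $\beta\in(0,\beta_0)$. For this $\beta$ we have $RW^KR=0$. Also $U^{K'}=\lambda^{K'}R+O(\omega^{K'})$ for some $\omega<1/\lambda$. Hence

$$(U^{K'}W^K)^2=O\big((\lambda\omega)^{K'}\big)\to0.\qquad\square$$

**Proof of Theorem 1.** Let $\gamma^\star$ equal $1/(2n)$ on the entries $(i,i)$ and $(i,i+1)$, with indices modulo $n$. Its support graph is one cycle through all rows and columns. Thus $\gamma^\star$ is the midpoint of an edge, $\mathcal V$ is spanned by a unit vector $\mathbf t$, and $\mathcal V_0=\{0\}$.

Number the supported entries $x_j$, $j\in\mathbb Z_{2n}$, in their order around the cycle. For $x\in\operatorname{ran}P$,

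$$\|(I-Q)x\|^2=\frac1n\sum_j(x_j+x_{j+1})^2-\frac1{n^2}\Big(\sum_jx_j\Big)^2.$$

The vector $x_j=(-1)^j\cos(\pi j/n)$ has sum zero. It is an eigenvector of this circulant form with eigenvalue $(2-2\cos(\pi/n))/n=\sin^2\theta_n$. It therefore generates a principal plane of angle $\theta_n$.

By Lemma 2, we can choose $\kappa$ slightly above $\kappa_N(\theta_n)$, and below both $\kappa_{N'}(\theta_n)$ and $\rho L$. We can then choose $\alpha\in(0,\kappa)$ so small that conditions (i) and (ii) of Lemma 3 hold. Regarding matrices as vectors, set

$$\rho H=-\alpha\,\mathbf t\mathbf t^\top-\kappa\,\mathbf g\mathbf g^\top+\beta(\mathbf t\mathbf g^\top+\mathbf g\mathbf t^\top),$$

$$\ell(\gamma)=\langle C,\gamma\rangle+\tfrac12\langle\gamma-\gamma^\star,H(\gamma-\gamma^\star)\rangle,$$

where $C$ is zero on the cycle and positive elsewhere. For small $\beta_0$ and $0\le\beta\le\beta_0$, we have $-LI\preceq H\preceq0$. Equation 6 holds, and $\ell(\gamma^\star+\xi\mathbf t)=-\alpha\xi^2/(2\rho)$. This proves conclusion 1.

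Equation 10 holds with $b_1=\cos\theta_n$ and $b_2=1$. On the orthogonal complement of $\mathbf t,\mathbf x,\mathbf w$, each block acts as a power of $M$, which is a strict contraction there. Lemma 3 now provides $\beta,K,K'$ with $\operatorname{spr}(J_{N'}^{K'}J_N^K)<1$. By Appendix A, this proves conclusion 2. It also proves persistence, since the curvature along $\mathbf t$ stays negative under small perturbations.

Changing the stepsize only rescales the quantities in equation 10. Lemma 1 therefore gives conclusion 3. □

**Proof of Proposition 1.** Write $\theta=\theta_n$, and use the same construction with $\kappa=\frac87\theta^2$ and $\alpha=\frac1{16}\theta^2$. Then $\alpha<\kappa<\rho L$, $\alpha/\rho=L/20$, and $\rho LN'^2\le125/64<2$. It remains to check the hypotheses of Lemma 3.

The discriminant of $B_1$ is $c^2(\kappa^2-s^2(2+\kappa)^2)$, which is negative for small $\theta$. Moreover,

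$$\det B_1=1+\tfrac17\theta^2+O(\theta^4)>(1+\alpha)^2.$$

This is condition (i). By equation 12, $\operatorname{tr}B_{N'}\to2\cos\frac54$ and $\det B_{N'}\to1$, so the eigenvalues of $B_{N'}$ are non-real for large $n$. Finally,

$$(1+N'\alpha)^2\det B_{N'}=1+\Big(\frac5{32}-\frac54+\frac87\sin\frac54\Big)\theta+O(\theta^2).$$

The coefficient is negative because $\sin\frac54<0.95$. This is condition (ii). □

**Proof of Theorem 3.** *The metrics.* Both matrices in equation 5 have zero diagonal. In $X$, points 1 and 2 are at distance $\varepsilon$, and all other distances lie within $\varepsilon/4$ of one. In $Y$, the two points of a pair are at distance $2+\eta$, and their distances to any third point sum to $2+2\eta$. All other distances are $1+\eta+O(\beta)$. The triangle inequalities follow for small positive parameters.

*The fixed point.* The projector $Q$ annihilates matrices with constant rows or constant columns. Hence

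$$Q\nabla\ell(\gamma)=QH\gamma,\qquad H\gamma:=-4G_X\gamma G_Y.$$

Since $\gamma^\star v_j=0$ for all $j$, we have $H\gamma^\star=-4\eta G_X\gamma^\star$. A column in pair $j\ge3$ is a negative multiple of $G_X\delta_j$, whose unique largest entry is in row $j$. A column in pair 2 is a negative multiple of $G_Xa_+=(2-\varepsilon)a_+$. So each column of $H\gamma^\star$ attains its minimum exactly on the support. Subtracting the column minima gives a matrix $C$ as in equation 6.

The support graph has one cycle, so $\mathcal V$ is spanned by $\mathbf t=a_-v_2^\top$. Also $\langle\mathbf t,H\mathbf t\rangle=-4\varepsilon(2+\eta)<0$. This proves conclusion 1.

*Invariant subspaces.* Split the space as $\mathcal H_0\oplus\mathcal H_1$, where the two columns of each pair are equal in $\mathcal H_0$ and opposite in $\mathcal H_1$. Both parts are invariant under $P,Q,H$. We have $\mathcal V_0\subset\mathcal H_0$ and $\mathcal V\subset\mathcal H_1$.

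The space $\mathcal H_1\cap\operatorname{ran}P$ has the orthonormal basis

$$\mathbf t,\qquad\mathbf x_2=a_+v_2^\top,\qquad\mathbf x_j=\delta_jv_j^\top\quad(j\ge3).$$

On $\mathcal H_1$, the projector $Q$ subtracts the mean of each column. Thus $\mathbf x_2$ generates a principal plane with $\sin^2\theta'=2/m$, and each other $\mathbf x_j$ generates one with $\sin^2\theta=1/m$.

Consider the involution that exchanges rows 1 and 2, rows 3 and 4, and pairs 3 and 4. It commutes with $P,Q,H$, and splits $\mathcal H_1$ into an even and an odd part. In the odd part, $\operatorname{ran}P$ is spanned by $\mathbf t$ and $\mathbf x=(\mathbf x_3-\mathbf x_4)/\sqrt2$. This part therefore consists of a three-dimensional block and a subspace of $\ker P\cap\operatorname{ran}Q$, on which every $J_N$ vanishes.

Using $1^\top G_Xa_-=0$ and $1^\top G_X\delta_j=1$ for $j\ge3$, we find that equation 10 holds with

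$$\kappa=4\rho(2+\eta),\qquad\alpha=\varepsilon\kappa,\qquad b_1=-\sqrt2\,\rho\varepsilon,\qquad b_2=b_1/\cos\theta.$$

Lemma 1 gives conclusion 3.

*Choice of parameters.* We first study the matrices $J_N$ at $\eta=0$. Choose $\kappa=8\rho$ slightly above $\kappa_1(\theta)=1/(m-1)$, and below both $\kappa_2(\theta)$ and $1/(m-2)$. Then choose $\varepsilon$ so small that Lemma 3 applies with $(N,N')=(1,2)$.

On $\mathcal H_0$ we have $H=0$, so both block maps are strict contractions on $\mathcal H_0\cap\mathcal V_0^\perp$. On the even part of $\mathcal H_1$, the principal planes decouple at $\beta=0$. Their parameters are $(\theta,\kappa)$, except for the plane of $\mathbf x_2$, which has $(\theta',(2-\varepsilon)\kappa)$. Since

$$(2-\varepsilon)\kappa<\frac2{m-2}=\kappa_1(\theta')<\kappa_2(\theta'),$$

Lemma 2 gives $\operatorname{spr}J_2<1$ on the even part. This remains true for $0\le\beta\le\beta_0$ if $\beta_0$ is small.

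Take $\beta$ and $K$ from Lemma 3. For large $K'$, the product $J_2^{K'}J_1^K$ has spectral radius below one on both parts of $\mathcal H_1$, and hence on $\mathcal V_0^\perp$. By continuity, the same holds for small $\eta>0$. This proves conclusion 2.

Finally, $L\le\|H\|\le4(2-\varepsilon)(2+\beta+\eta)\le16$, provided that $\beta_0$ and $\eta$ are small compared with $\varepsilon$. Hence $\rho L\le16\rho<2/(m-2)$. □

### B.2 Small stepsizes

We first show that, to leading order, no face has a smaller angle than the cycle used above. The comparison of a 2-connected graph with a cycle is a known type of spectral estimate, which we prove for completeness.

**Lemma 4.** *For $n\times n$ plans with uniform marginals, every principal plane satisfies $\sin\theta\ge\sigma_n$.*

*Proof.* The bipartite support graph has no cut vertex. Suppose, for instance, that deleting a row splits its component. The mass that this row sends to one of the pieces lies strictly between $0$ and $1/n$. But mass balance on that piece makes it an integer multiple of $1/n$. So every component is a single edge or is 2-connected.

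Take a 2-connected component with $d$ vertices, and values $f_1\le\dots\le f_d$ on them with sum zero. Put $g_j=f_{j+1}-f_j\geq0$. Every gap is crossed by at least two edges. For every $1<j<d$, some edge joins a vertex below $j$ to a vertex above $j$. Expanding squares gives

$$\sum_{\text{edges }jk}(f_j-f_k)^2\ge2\sum_{j=1}^{d-1}g_j^2+2\sum_{j=2}^{d-1}g_{j-1}g_j=g_1^2+g_{d-1}^2+\sum_{j=2}^{d-1}(f_{j+1}-f_{j-1})^2.$$

The right side is the Laplacian form of the cycle $1,3,5,\dots,6,4,2$. It is therefore at least $4\sin^2(\pi/d)\|f\|^2\ge4\sin^2(\pi/2n)\|f\|^2$. The last bound also holds for a component that is a single edge.

Now take a principal plane. Its unit vector $z=\mathbf x\sin\theta-\mathbf w\cos\theta$ lies in $\ker Q$, so $z_{ij}=\phi_i-\psi_j$ for some vectors $\phi,\psi$. Subtract from $(\phi,\psi)$ its mean on each component. This changes $z$ by an element of $\mathcal V_0$, which is orthogonal to $z$. The resulting matrix $z'_{ij}=\phi'_i-\psi'_j$ therefore has $\|z'\|\ge1$ and $\|Pz'\|=\sin\theta$.

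Let $h=\sum_i\phi'_i=-\sum_j\psi'_j$. By Birkhoff's theorem the support contains a perfect matching. Summing $z'$ over it gives $|2h|\le\sqrt n\sin\theta$. Consequently,

$$1\le\|z'\|^2=n(\|\phi'\|^2+\|\psi'\|^2)+2h^2\le\Big(\frac n{4\sin^2(\pi/2n)}+\frac n2\Big)\sin^2\theta=\frac{\sin^2\theta}{\sigma_n^2}.\qquad\square$$

In equation 8, the transfer function from $-\rho\langle\mathbf g,u_k\rangle$ to $\operatorname{Re}\zeta_k$ is

$$\mathcal G(\lambda)=\frac{c(\lambda-1)}{D(\lambda)},\qquad D(\lambda)=(\lambda-\mu)(\lambda-\bar\mu)=\lambda^2-2c^2\lambda+c^2.$$

**Lemma 5.** *On the unit circle, $|(\lambda-1)^j\mathcal G(\lambda)|\le s^{j-2}$ for $j=-1,0,1$.*

*Proof.* Let $r=|\lambda-1|^2$. Then $D(\lambda)/\lambda=s^2\lambda-c^2r$, so

$$|D|^2=c^2r^2-2c^2s^2r+s^4=c^2(r-s^2)^2+s^6=(s^2-c^2r)^2+s^2c^2r^2.$$

The last two expressions give the cases $j=-1$ and $j=1$. The first gives $|D|^2\ge2cs^2(1-c)r\ge c^2s^4r$, which is the case $j=0$. □

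**Proof of Theorem 2.** Let $y^\star$ be strictly complementary and attracting, and write $\sigma=\sigma_n$. Let $\xi_k$ be the $\mathcal V$-component of $z_k$, and define

$$\bar u_k=\nabla\ell(\gamma^\star+\xi_k)-\nabla\ell(\gamma^\star).$$

*Initialization.* Take any sufficiently small $\xi_0\in\mathcal V$. In each principal plane, start from $\zeta_0=-i\rho\langle\mathbf g,\bar u_0\rangle/\sin\theta$. This is the equilibrium of equation 8 for the constant input $\bar u_0$, and its real part is zero. Set all remaining components of $z_0$ to zero.

Since $z_0\to0$ as $\xi_0\to0$, attraction implies that equation 7 holds for all $k$ and that $\xi_k\to0$. The component in $\operatorname{ran}P\cap\ker Q$ stays zero. Thus $Pz_k=\xi_k+x_k$, where $x_k$ collects the real parts of the plane coordinates.

*Gradient errors.* Fix a horizon $T$. For a sequence $a$, write $\Delta a_k=a_{k+1}-a_k$ and $\|a\|_T^2=\sum_{k<T}\|a_k\|^2$. Put

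$$Z=\|u-\bar u\|_T,\qquad V=\|\Delta\xi\|_T,$$

so that $\|\Delta\bar u\|_T\le LV$. In each plane, $\zeta_k-\zeta_0$ starts at zero and is driven by

$$u_k-\bar u_0=(u_k-\bar u_k)+\sum_{j<k}\Delta\bar u_j.$$

The running sum has transfer function $1/(\lambda-1)$. The three filters in Lemma 5 are causal and stable, so their suprema on the circle bound their gains in $\|\cdot\|_T$. The vectors $\mathbf g$ of different planes are orthonormal. Lemmas 4 and 5 therefore give

$$\|x\|_T\le\frac\rho{\sigma^2}\Big(Z+\frac{LV}\sigma\Big),\qquad\|\Delta x\|_T\le\frac\rho\sigma\Big(Z+\frac{LV}\sigma\Big).\tag{13}$$

The difference $a_k-a_{k-\tau_k}$ is bounded by the sum of the norms of the preceding $\min(k,\tau)$ increments. Its $\|\cdot\|_T$-norm is thus at most $\tau\|\Delta a\|_T$. By smoothness,

$$Z\le L\big(\|x\|_T+\tau\|\Delta x\|_T+\tau V\big).$$

Let $\chi=\rho L(1+\tau\sigma)/\sigma^2$, so that $\chi\le1/(1+2\sigma)$ by assumption. Substituting equation 13 gives $(1-\chi)Z\le LV(\chi/\sigma+\tau)\le LV(1+\tau\sigma)/\sigma$. Hence

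$$\rho Z\le\frac{\chi\sigma}{1-\chi}\,V\le\frac V2.\tag{14}$$

*Descent on the face.* By equation 7, $\Delta\xi_k$ is the projection of $-\rho u_k$ onto $\mathcal V$. By equation 6, $\nabla\ell(\gamma^\star)\perp\mathcal V$. Smoothness then gives

$$\ell(\gamma^\star+\xi_{k+1})-\ell(\gamma^\star+\xi_k)\le\langle\bar u_k-u_k,\Delta\xi_k\rangle-\Big(\frac1\rho-\frac L2\Big)\|\Delta\xi_k\|^2.$$

Summing, and using equation 14 and $\rho L\le1$, we obtain

$$\ell(\gamma^\star+\xi_T)-\ell(\gamma^\star+\xi_0)\le ZV-\Big(\frac1\rho-\frac L2\Big)V^2\le0.$$

Letting $T\to\infty$ shows that $\ell(\gamma^\star)\le\ell(\gamma^\star+\xi_0)$ for all small $\xi_0\in\mathcal V$.

*Directions that leave the face.* Write a nearby feasible plan as $\gamma=\gamma^\star+\xi+v$, with $\xi\in\mathcal V$ and $v\in\operatorname{ran}Q\cap\mathcal V^\perp$. The map $I-P$ is injective on the latter subspace, and $(I-P)v=(I-P)\gamma\ge0$. By equation 6, there is a constant $c_0>0$ such that

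$$\langle\nabla\ell(\gamma^\star),v\rangle=\langle C,v\rangle\ge c_0\|v\|.$$

Continuity of the gradient now gives $\ell(\gamma)\ge\ell(\gamma^\star+\xi)\ge\ell(\gamma^\star)$ for $\gamma$ close enough to $\gamma^\star$. Thus $\gamma^\star$ is a local minimizer of equation 1. □
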